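# Accelerated Policy Gradient Without Burn-In: On the Global Complexity of the Nesterov Momentum for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient (PG) with the Nesterov momentum is known to converge at rate $\tilde O(1/t^2)$, but only with exact gradients and only after a burn-in time for which no bound is available. We show that this burn-in can be exponentially long, and we show how to remove it. (i) On an MDP with $O(n)$ states and actions and discount factor $1/2$, Accelerated Policy Gradient needs $e^{\Omega(\sqrt n)}$ iterations to reach constant accuracy, while PG without momentum needs $\tilde O(n^2)$. (ii) With larger friction and a vanishing log barrier, Nesterov's recursion with a constant step size has error $O(1/t^2)$ at *every* iteration, with polynomial constants. This holds on every finite MDP with a full-support initial distribution, and for smooth concave utilities as well as ordinary rewards. (iii) With gradient noise $\sigma$, the error after $T$ iterations is $O(1/T^2+\sigma/\sqrt T)$ with high probability. The upper bounds come from a general principle: the Nesterov momentum accelerates a smooth non-concave objective whenever a Lipschitz vector field certifies its gradient domination.

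## 1. Introduction

Momentum is a standard part of the optimizers used in reinforcement learning (RL). In convex optimization, the momentum of Nesterov (1983) improves the error after $t$ steps from $O(1/t)$ to $O(1/t^2)$. That guarantee holds from the first step and has explicit constants.

Chen, Huang, Lee and Hsieh (2024) obtained a counterpart for RL. Their Accelerated Policy Gradient (APG) has error $\tilde O(1/t^2)$ for tabular softmax policies once the iterates enter a nearly concave region around the optimal policy. They show that the entry time is finite without bounding it, and they leave stochastic gradients open. Their theorem therefore does not say how many iterations suffice for a given accuracy. This leaves the main question unanswered: *Can the Nesterov momentum give PG an $O(1/t^2)$ rate that holds from the first iteration, has polynomial constants, and extends to sampled gradients?*

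There are three obstacles. (i) *Overshooting*: momentum can carry the logits far into a region where the policy is wrong and the gradient is exponentially small. (ii) *No point to aim at*: the usual proofs of acceleration need the straight line toward an optimum to be an ascent direction. The softmax objective generally has no finite maximizer, and its useful ascent directions change with the policy. (iii) *No monotonicity*: momentum and noise both destroy the state-by-state improvement used in the analysis of exact PG.

**Our Contributions.** We show that the first obstacle defeats APG itself, and then answer the question affirmatively for a modified method.

- **An exponential lower bound (Theorem 1).** APG, with or without restarts, can be exponentially slower than PG.
- **A global accelerated rate (Theorem 2).** A single-loop Nesterov recursion with a vanishing barrier needs $O(\epsilon^{-1/2})$ exact gradients to reach accuracy $\epsilon$. For ordinary rewards, $O(\epsilon^{-2})$ sampled trajectories also suffice. All constants are polynomial. The method uses no restart, line search, preconditioner or importance weight.
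- **A general acceleration theorem (Theorem 3).** The same rates hold for any sufficiently smooth objective with a Lipschitz *improvement field*. This covers Fisher-non-degenerate policy classes.

## 2. Related Work

*Table 1. Euclidean gradient methods for tabular softmax policies.*

| Algorithm | Gradient | Iterations | Polynomial constants | Reference |
|---|---|---|---|---|
| PG | exact | $O(\epsilon^{-1})$ | no | Mei et al. (2020); Li et al. (2021) |
| PG with barrier | exact | $O(\epsilon^{-2})$ | yes | Agarwal et al. (2021) |
| APG | exact | $\tilde O(\epsilon^{-1/2})$ | no (**Theorem 1**) | Chen et al. (2024) |
| Algorithm 1 | exact | $O(\epsilon^{-1/2})$ | yes | **Theorem 2** |
| PG with barrier | sampled | $\tilde O(\epsilon^{-6})$ | yes | Zhang et al. (2021) |
| Variance-reduced PG with barrier | sampled | $\tilde O(\epsilon^{-4.5})$ | if importance weights have bounded variance | Ding et al. (2022) |
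| Algorithm 1 | sampled | $O(\epsilon^{-2})$ | yes | **Theorem 2** |

**Policy Gradient.** Li et al. (2021) show that softmax PG can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. Their bound is polynomial for fixed $\gamma$. Ours is exponential at $\gamma=1/2$ and is caused by the momentum. The barrier we use is that of Agarwal et al. (2021). Labbi et al. (2026) obtain polynomial last-iterate bounds by replacing the softmax parameterization. For concave utilities, Zhang et al. (2020) and Fatkhullin et al. (2025) prove unaccelerated rates using concavity in the occupancy measure. They require a Lipschitz inverse of the occupancy map, which softmax policies lack globally.

**Acceleration Methods for RL.** For ordinary rewards, policy mirror descent converges linearly with exact gradients and attains $\tilde O(\epsilon^{-2})$ sample complexity (Xiao, 2022; Lan, 2023). It changes the geometry of the update, whereas we ask what momentum does for the Euclidean gradient. Kumar et al. (2026) study the sample complexity of an actor-critic scheme with momentum. For Fisher-non-degenerate policies, Fatkhullin et al. (2023) need $\tilde O(\epsilon^{-2.5})$ samples with gradients alone and $\tilde O(\epsilon^{-2})$ with Hessian-vector products.

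**Nesterov's Accelerated Gradient.** The Polyak–Łojasiewicz inequality alone does not allow acceleration (Yue et al., 2023). Positive results for non-convex functions typically require the gradient to aim toward a minimizer (Hinder et al., 2020; Gupta and Wojtowytsch, 2024; Hermant, 2026). Our condition is instead a quantitative form of invexity (Hanson, 1981), for which Barik et al. (2023) raise the question of acceleration.

We borrow the friction parameter from Su et al. (2016), the use of the trapezoid rule from Marumo and Takeda (2024), and the central path from interior-point theory (Nesterov and Nemirovskii, 1994). Our averaging argument is a discrete version of the virial identity of mechanics.

## 3. Preliminaries

**Markov Decision Processes.** An MDP has finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu$ of full support. We write $V^\pi$, $Q^\pi$, $A^\pi$ for the value, action-value and advantage functions, and set
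$$H=\frac1{1-\gamma},\qquad C_\mu=\frac H{\min_s\mu(s)},\qquad M=|\mathcal A|C_\mu+|\mathcal S||\mathcal A|\ln C_\mu .$$
The occupancy measure of $\pi$ is $q^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr(s_h=s,a_h=a)$, where $s_0\sim\mu$. Its state marginal satisfies $1/C_\mu\le d^\pi(s)\le1$. The occupancy measures form a convex polytope $\mathcal Q$ (Puterman, 1994, Section 6.9).

**Softmax Parameterization.** Except in Section 5.3, $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. We write $q_\theta,d_\theta$ for $q^{\pi_\theta},d^{\pi_\theta}$. The log barrier is $R(\theta)=\sum_{s,a}\ln\pi_\theta(a|s)$.

**Policy Gradient.** For any real rewards, the policy gradient theorem (Sutton et al., 1999) and the performance difference lemma (Kakade and Langford, 2002) state that
$$\nabla V^{\pi_\theta}(\mu)=H\,\mathbb E_{q_\theta}[A^{\pi_\theta}\nabla\ln\pi_\theta],\qquad V^{\pi'}(\mu)-V^\pi(\mu)=H\,\mathbb E_{q^{\pi'}}[A^\pi].\tag{1}$$

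**Assumption 1 (Objective).** $J(\theta)=U(q_\theta)$, where $U$ is concave on $\mathcal Q$ and $C^3$ near $\mathcal Q$. On $\mathcal Q$, its first three derivatives have norm at most $\ell$ as multilinear forms on $\ell_1$. We write $J^*=\max_{\mathcal Q}U$.

The ordinary objective $J(\theta)=V^{\pi_\theta}(\mu)$ is the case $U(q)=H\langle r,q\rangle$, with $\ell=H$.

**Assumption 2 (Gradient Estimates).** Given the past, the estimate $\widehat\nabla J(\theta)$ is unbiased and lies within distance $\sigma$ of $\nabla J(\theta)$.

For the ordinary objective, one trajectory gives such an estimate with $\sigma=4H^2$. Draw independent $h,h'$, each equal to $k\ge0$ with probability $(1-\gamma)\gamma^k$, and return $H^2r(s_{h+h'},a_{h+h'})\nabla\ln\pi_\theta(a_h|s_h)$.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm.

## 4. Methodology

### 4.1 Accelerated Policy Gradient With a Vanishing Barrier

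> **Algorithm 1.** Given a step size $\eta$, a friction $\alpha$ and barrier weights $\tau_t$, set $\theta^{(0)}=\omega^{(0)}=0$. For $t=0,1,\dots$:
> $$\theta^{(t+1)}=\omega^{(t)}+\eta\,\widehat\nabla J(\omega^{(t)})+\tau_t\nabla R(\omega^{(t)}),$$
> $$\omega^{(t+1)}=\theta^{(t+1)}+\beta_t\big(\theta^{(t+1)}-\theta^{(t)}\big),\qquad\beta_t=\frac t{t+\alpha}.$$

The barrier gradient has entries $1-|\mathcal A|\pi_\theta(a|s)$, so it needs no samples.

The APG of Chen et al. (2024) uses exact gradients, $\alpha=3$, $\tau_t=0$ and step sizes $\eta_t=\frac{t+1}{t+2}\cdot\frac{(1-\gamma)^3}{16}$. It also uses *restarts*: $\beta_t$ is replaced by $0$ whenever the extrapolation would lower $J$.

### 4.2 A Motivating Example

The following continuous-time calculation is only a guide to the proofs. Let $G\ge0$ be an optimality gap, and let $\ddot\theta+\frac\alpha t\dot\theta=-\nabla G(\theta)$. The energy $G+\frac12\|\dot\theta\|^2$ decreases at rate $\frac\alpha t\|\dot\theta\|^2$. If it equals $E$ at time $T$, the average of $\|\dot\theta\|^2$ over $[T,2T]$ is therefore $O(E/\alpha)$.

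Suppose that a $\kappa$-Lipschitz field $Y$ satisfies $\|Y\|\le D$ and $\langle-\nabla G,Y\rangle\ge G$. Then
$$G\le\frac d{dt}\langle\dot\theta,Y\rangle+\frac\alpha t\langle\dot\theta,Y\rangle+\kappa\|\dot\theta\|^2 .$$
So the average of $G$ is $O(D\sqrt{\alpha E}/T+\kappa E/\alpha)$. When $\alpha\gg\kappa$, the energy drops by a large factor on $[T,2T]$ unless it is already $O(\alpha D^2/T^2)$. No convexity is used.

## 5. Convergence Analysis

All proofs are in the appendices.

### 5.1 Exponential Burn-In of APG

**Theorem 1 (Momentum Can Be Exponentially Slower).** *Fix $\alpha>0$ and $\eta_{\min}\in(0,1]$. There is $c>0$ such that, for all large $n$, some MDP with $2n+2$ states, $n$ actions, $\gamma=1/2$ and uniform $\mu$ has the following properties. Start from $\theta^{(0)}=0$, with exact gradients, no barrier, and any step sizes $\eta_t\in[\eta_{\min},1]$.*

*(a) With $\beta_t=t/(t+\alpha)$, with or without restarts, the policies at $\theta^{(t)}$ and $\omega^{(t)}$ satisfy $V^*(\mu)-V^\pi(\mu)>1/64$ for all $t\le e^{c\sqrt n}$.*

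*(b) With $\beta_t=0$, the gap is at most $1/128$ after $O(n^2\ln^2n)$ iterations.*

**Remark 1.** Chen et al. (2024) draw $\mu$ uniformly from the simplex and assume unique optimal actions. Appendix D shows that (a) persists under either convention. Theorem 1 is consistent with their asymptotic rate, but shows that this rate cannot yield a polynomial iteration bound.

### 5.2 Global Convergence Rate

**Definition 1 (Improvement Field).** Let $G\ge0$ be differentiable and $\kappa\ge1$. A *$(D,\kappa,b)$-improvement field* for $G$ on a set $\mathcal Z$ is a $\kappa$-Lipschitz map $Y$ on $\mathcal Z$ such that, for all $\theta\in\mathcal Z$,
$$\|Y(\theta)\|\le D,\qquad\langle-\nabla G(\theta),Y(\theta)\rangle\ge G(\theta)-b .$$

The algorithm never computes $Y$. Two lemmas drive the analysis.

**Lemma 1 (Contraction Over One Epoch; Informal).** *Given an improvement field and enough friction, each doubling of $t+\alpha$ divides a bound on the gap plus the squared momentum by $16$, down to a floor determined by $\alpha D^2/t^2$, $b$ and the noise.*

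**Lemma 2 (A Field for Softmax Policies; Informal).** *The objective with barrier weight $\tau$ has an improvement field on a level set of height proportional to $\tau$. The constants $D$ and $\kappa$ are polynomial and do not depend on $\tau$.*

Independence from $\tau$ lets the barrier vanish as fast as $1/t^2$, which gives our main result.

**Theorem 2 (Global Accelerated Rate).** *There are absolute constants $c_0,c_1\in(0,1)$ such that the following holds under Assumptions 1 and 2. Run Algorithm 1 with an integer $\alpha\ge HM^2/c_0$ and*
$$0<\eta\le\frac{c_0}{\ell H^3},\qquad\tau_t=\frac{c_1}M\,4^{-\lfloor\log_2(1+t/\alpha)\rfloor}.$$

*(a) With exact gradients, for every $t\ge0$,*
$$J^*-J(\omega^{(t)})\le\frac{\alpha^2}{\eta\,(t+\alpha)^2}.\tag{2}$$

*(b) Let $T\ge1$ and $\delta\in(0,1)$. If also $\eta\sigma\sqrt{(T+\alpha)^3\ln(8/\delta)}\le c_0\alpha$, then with probability at least $1-\delta$, (2) holds for all $t\le T$. For the largest admissible $\eta$, this gives*
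$$J^*-J(\omega^{(T)})\le\frac1{c_0}\left(\frac{\ell H^3\alpha^2}{T^2}+\alpha\sigma\sqrt{\frac{\ln(8/\delta)}T}\right).$$

**Remark 2.** For ordinary rewards and uniform $\mu$, accuracy $\epsilon\le1$ costs
$$\tilde O\big(|\mathcal S|^2|\mathcal A|^2H^5\epsilon^{-1/2}\big)\text{ exact gradients, or }\ \tilde O\big(|\mathcal S|^4|\mathcal A|^4H^{10}\epsilon^{-2}\big)\text{ trajectories.}$$
The hidden logarithms do not involve $\epsilon$. The exact-gradient bound of Agarwal et al. (2021) is $O(|\mathcal S|^2|\mathcal A|^2H^6\epsilon^{-2})$ times a squared mismatch coefficient. The exponent of $\epsilon$ in our sample bound is unavoidable already for two-armed bandits. For another initial distribution $\rho$, the gap grows by a factor of at most $\|\rho/\mu\|_\infty$.

### 5.3 Beyond Softmax Parameterization

**Theorem 3 (Acceleration From an Improvement Field).** *There is an absolute constant $c_2>0$ such that the following holds. Let $J:\mathbb R^p\to(-\infty,J^*]$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and let Assumption 2 hold. Let $\theta^{(0)}=\omega^{(0)}$ satisfy $J^*-J(\theta^{(0)})\le\Gamma$, and let $0<\epsilon<\Gamma$. Suppose that $J^*-J$ has a $(D,\kappa,c_2\epsilon)$-improvement field on $\{J^*-J\le2\Gamma\}$, with $D>0$.*

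*Run the recursion of Algorithm 1 with $\tau_t=0$ and $\beta_t=1-\alpha/(t+N_0)$, for the constants $\eta,\alpha,N_0$ of Appendix C. With probability at least $1-\delta$, we have $J^*-J(\omega^{(T)})\le\epsilon$ at a deterministic time*
$$T=O\left(\kappa\sqrt{\frac\Gamma\epsilon}+D\sqrt{\frac{\kappa L_1+\sqrt\kappa L_2D}\epsilon}+\frac{\kappa D^2\sigma^2\ln(8/\delta)}{\epsilon^2}\right).$$

The exponents of $\epsilon$ match those of the optimal methods for smooth concave problems (Lan, 2012).

**Corollary 1 (Fisher-Non-Degenerate Policies).** *Let $J(\theta)=V^{\pi_\theta}(\mu)$ and $J^*=V^*(\mu)$, for a policy class in which the $j$-th derivative of $\ln\pi_\theta(a|s)$ has norm at most $B^j$ for $j=1,2,3$. Put $\psi_\theta=\nabla\ln\pi_\theta$ and $F_\theta=\mathbb E_{q_\theta}[\psi_\theta\psi_\theta^\top]$, and let $q^*$ be an optimal occupancy measure. Suppose that on $\{J^*-J\le2\Gamma\}$,*
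$$F_\theta\succeq\nu I\succ0,\qquad\mathbb E_{q^*}\Big[\big(A^{\pi_\theta}-H^{-1}\langle F_\theta^{-1}\nabla J(\theta),\psi_\theta\rangle\big)^2\Big]\le\epsilon_{\rm bias}.$$
*Then Theorem 3 applies whenever $c_2\epsilon\ge H\sqrt{\epsilon_{\rm bias}}$, with $D=B/\nu$, $\kappa=4HB^4/\nu^2$ and $L_j=O(H^{j+2}B^{j+1})$.*

## 6. Concluding Remarks

The Nesterov momentum can slow softmax PG exponentially, yet with enough friction and a vanishing barrier it gives a global $O(1/t^2)$ rate. We have not shown that both modifications are necessary, nor optimized the polynomial factors. Theorem 2 needs an initial distribution of full support, so it does not address exploration. For nonlinear utilities, its stochastic part assumes an unbiased gradient estimate.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Barik, Sra, Honorio (2023). Invex programs: first order algorithms and their convergence. arXiv:2307.04456.
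- Chen, Huang, Lee, Hsieh (2024). Accelerated policy gradient. *ICML*; arXiv:2310.11897.
- Ding, Zhang, Lavaei (2022). On the global optimum convergence of momentum-based policy gradient. *AISTATS*.
- Fatkhullin, Barakat, Kireeva, He (2023). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*.
- Fatkhullin, He, Hu (2025). Stochastic optimization under hidden convexity. *SIAM J. Optim.*
- Gupta, Wojtowytsch (2024). Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395.
- Hanson (1981). On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*
- Hermant (2026). Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.
- Hinder, Sidford, Sohoni (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
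- Kumar et al. (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.
- Labbi, Tiapkin, Mangold, Moulines (2026). Beyond softmax and entropy. arXiv:2601.12604.
- Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*
- Lan (2023). Policy mirror descent for reinforcement learning. *Math. Program.*
- Li, Wei, Chi, Chen (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- Marumo, Takeda (2024). Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM J. Optim.*
- Mei, Xiao, Szepesvári, Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Nesterov (1983). A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*.
- Nesterov, Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
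- Puterman (1994). *Markov Decision Processes*. Wiley.
- Su, Boyd, Candès (2016). A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*.
- Sutton, McAllester, Singh, Mansour (1999). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- Xiao (2022). On the convergence rates of policy gradient methods. *JMLR*.
- Yue, Fang, Lin (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.
- Zhang, Kim, O'Donoghue, Boyd (2021). Sample efficient reinforcement learning with REINFORCE. *AAAI*.
- Zhang, Koppel, Bedi, Szepesvári, Wang (2020). Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*.

# Appendix

## A. Supporting Lemmas

### A.1 Useful Properties of the Nesterov Momentum

**Lemma 1 (Contraction Over One Epoch; Formal).** *There is an absolute constant $\zeta\in(0,1/16]$ with the following property. Let $N\ge\alpha$ be an integer, $\Delta>0$ and $\lambda\ge1$. Let $G:\mathbb R^p\to[0,\infty)$ have an $L$-Lipschitz Hessian of norm at most $\zeta$, and a $(D,\kappa,\zeta\Delta)$-improvement field $Y$ on $\{G\le2\Delta\}$. For $0\le k<N$, let*
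$$\theta_{k+1}=\omega_k-\nabla G(\omega_k)+\xi_k,\qquad\omega_{k+1}=\theta_{k+1}+\beta_k(\theta_{k+1}-\theta_k).$$
*Here $1-\beta_k\in[\frac\alpha{2N},\frac\alpha N]$ is deterministic, and the $\xi_k$ are martingale differences with $\|\xi_k\|\le\varsigma$. Assume*
$$\text{(i) }\kappa\le\zeta\alpha,\quad\text{(ii) }D\sqrt\alpha\le\zeta N\sqrt\Delta,\quad\text{(iii) }LN\sqrt\Delta\le\zeta\alpha,\quad\text{(iv) }2\lambda N\varsigma^2\le\zeta^2\Delta .$$
*Put $P_k=G(\omega_k)+\|\omega_k-\theta_k\|^2$. If $P_0\le\Delta$, then with probability at least $1-4e^{-\lambda}$,*
$$\max_{0\le k\le N}G(\omega_k)\le2\Delta\qquad\text{and}\qquad P_N\le\Delta/16 .$$

*Proof.* The constants hidden in $O(\cdot)$ are absolute and independent of $\zeta$, which we take sufficiently small.

**Step 1: The energy.** A *state* is a pair $(\omega,m)$, where $m=\omega-\theta$ is the momentum. With $g=-\nabla G(\omega)$, define
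$$E(\omega,m)=G(\omega)+\tfrac12\langle g,m\rangle-\tfrac14\|g\|^2+\tfrac12\|m\|^2 .$$
Since $G$ is nonnegative and $\zeta$-smooth, $\|g\|^2\le2\zeta G$. Together with $2|\langle g,m\rangle|\le\|g\|^2+\|m\|^2$, this gives
$$(1-\zeta)G+\tfrac14\|m\|^2\le E\le G+\|m\|^2 .\tag{3}$$
Call a state *good* if $E\le\frac32\Delta$. In a good state, $G\le2\Delta$ and $\|g\|,\|m\|=O(\sqrt\Delta)$.

**Step 2: A step without noise.** Start from a good state, and put
$$v=m+g,\qquad u=1-\beta,\qquad K=\|v\|^2+\|m\|^2=O(\Delta).$$
Without noise, the next state is $\bar m=\beta v$ and $\bar\omega=\omega+g+\bar m$. Let $\bar g=-\nabla G(\bar\omega)$. Note that $\|\bar\omega-\omega\|\le2\|v\|+\|m\|\le\sqrt{5K}$.

The trapezoid rule on the segment from $\omega$ to $\bar\omega$ has error at most $\frac L{12}\|\bar\omega-\omega\|^3\le LK^{3/2}$. Hence
$$G(\bar\omega)-G(\omega)\le-\tfrac12\langle g+\bar g,g+\bar m\rangle+LK^{3/2}.$$
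Substituting this in the definition of $E$ and expanding,
$$\begin{aligned}E(\bar\omega,\bar m)-E(\omega,m)&\le-\tfrac14\|g+\bar g\|^2+\tfrac12\langle\bar m-m-g,\bar m+m\rangle+LK^{3/2}\\&=-\tfrac14\|g+\bar g\|^2-\tfrac u2\langle v,m+\beta v\rangle+LK^{3/2}.\end{aligned}$$
We use three estimates:

- $\langle v,m+\beta v\rangle\ge\langle v,m\rangle=\frac12(K-\|g\|^2)$.
- $\|g\|^2\le\frac12\|g+\bar g\|^2+\frac12\|g-\bar g\|^2\le\frac12\|g+\bar g\|^2+\frac52\zeta^2K$.
- $L\sqrt K=O(\zeta\alpha/N)=O(\zeta u)$, by (iii).

Since $u\le1$, they give
$$E(\bar\omega,\bar m)-E(\omega,m)\le-\tfrac u4K+O(\zeta)uK\le-\tfrac u8K .\tag{4}$$

**Step 3: The noise.** The actual next state is $(\bar\omega+(1+\beta)\xi,\ \bar m+\beta\xi)$. By (4), the state $(\bar\omega,\bar m)$ is good, and $\varsigma\le\sqrt\Delta$ by (iv). So $\|g\|$ and $\|m\|$ are $O(\sqrt\Delta)$ on the segment joining these two states. Along that segment,
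$$\nabla E=\big(-g+\tfrac12\nabla^2G\,(g-m),\ m+\tfrac12g\big)$$
has norm $O(\sqrt\Delta)$ and Lipschitz constant $O(1+L\sqrt\Delta)=O(1)$. Taylor's formula and (4) show that, whenever state $k$ is good,
$$E_{k+1}\le E_k-\tfrac{u_k}8K_k+\langle h_k,\xi_k\rangle+O(\varsigma^2).\tag{5}$$
Here $h_k$ is determined by state $k$ and has norm $O(\sqrt\Delta)$.

Write $Y_k=Y(\omega_k)$ if state $k$ is good, and otherwise set $h_k=Y_k=0$. By the maximal Azuma–Hoeffding inequality and (iv), with probability at least $1-4e^{-\lambda}$,
$$\max_{l\le N}\Big|\sum_{k<l}\langle h_k,\xi_k\rangle\Big|=O(\zeta\Delta),\qquad\Big|\sum_{k<N}\beta_k\langle Y_k,\xi_k\rangle\Big|\le\zeta D\sqrt\Delta .\tag{6}$$
We work on this event. If states $0,\dots,l-1$ are good, then summing (5) gives $E_l\le\Delta+O(\zeta\Delta)$, so state $l$ is good. By induction all states are good, which proves the first claim.

Summing (5) again, and using $E\ge0$ and $u_k\ge\alpha/(2N)$, we obtain
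$$E_N\le E_k+O(\zeta\Delta)\quad(0\le k\le N),\qquad\sum_{k<N}K_k=O(N\Delta/\alpha).\tag{7}$$

**Step 4: Averaging against the field.** Let $X_k=\langle v_k,Y_k\rangle$. Since $g_{k+1}=v_{k+1}-\beta_k(v_k+\xi_k)$,
$$\langle g_{k+1},Y_{k+1}\rangle=(X_{k+1}-X_k)+u_kX_k-\beta_k\langle\xi_k,Y_k\rangle-\beta_k\langle v_k+\xi_k,Y_{k+1}-Y_k\rangle .$$
Sum over $k<N$ and bound the four terms in turn.

- The first telescopes to $O(D\sqrt\Delta)$.
- The second is at most $\frac\alpha ND\big(N\sum_kK_k\big)^{1/2}=O(D\sqrt{\alpha\Delta})$, by (7).
- The third is $O(D\sqrt\Delta)$, by (6).
- For the fourth, $\|Y_{k+1}-Y_k\|\le\kappa(\sqrt{5K_k}+2\varsigma)$. Its sum is therefore $O\big(\kappa\sum_k(K_k+\varsigma^2)\big)=O(\kappa N\Delta/\alpha)$.

By (i) and (ii), the total is $O(\zeta N\Delta)$. Definition 1 now gives $\sum_{k=1}^NG(\omega_k)=O(\zeta N\Delta)$.

Moreover, $\|m_{k+1}\|^2\le2K_k+2\varsigma^2$ and $1/\alpha\le\zeta$, so $\sum_{k=1}^N\|m_k\|^2=O(\zeta N\Delta)$. Hence some $k$ has $E_k\le P_k=O(\zeta\Delta)$. By (3) and (7), $P_N\le4E_N=O(\zeta\Delta)\le\Delta/16$. ∎

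### A.2 Useful Properties of Policy Optimization

We write $\partial$ for the derivative in $\theta$ along a unit vector $z$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so bounds on $\partial^j$ are bounds on the full $j$-th derivative.

**Lemma 3.** *Suppose that $|\partial^j\ln\pi_\theta(a|s)|\le B^j$ for $j=1,2,3$. Then $\|\partial q_\theta\|_1\le HB$. Under Assumption 1, also $|\partial^jJ|=O(\ell H^jB^j)$ for $j\le3$. For softmax policies one can take $B=2$, and $|\partial^2R|,|\partial^3R|\le2|\mathcal A|$.*

*Proof.* Let $f$ be the probability of a feasible path $(s_0,a_0,\dots,s_h,a_h)$. Then $|\partial^j\ln f|\le(h+1)B^j$. It follows that $|\partial f|\le(h+1)Bf$ and $|\partial^jf|\le5(h+1)^jB^jf$ for $j\le3$.

Sum over paths and use $(1-\gamma)\sum_h\gamma^h(h+1)^j\le j!\,H^j$. This gives $\|\partial q_\theta\|_1\le HB$ and $\|\partial^jq_\theta\|_1=O(H^jB^j)$. The chain rule gives the bounds on $J$.

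For softmax policies, the first three derivatives of $\ln\pi_\theta(a|s)$ are $z_{s,a}$ minus the mean of $z_{s,\cdot}$ under $\pi_\theta(\cdot|s)$, minus its variance, and minus its third central moment. They are bounded by $2\|z_{s,\cdot}\|$, $\|z_{s,\cdot}\|^2$ and $2\|z_{s,\cdot}\|^3$. Summing over $(s,a)$ gives the bounds on $R$. ∎

## B. Global Convergence Rate

### B.1 Proof of Lemma 2

Let $n=|\mathcal S||\mathcal A|$. Since $C_\mu\ge|\mathcal S|$, we have $M\ge n+n\ln C_\mu$. Unlabelled sums run over $(s,a)$.

For $\tau>0$, let $q_\tau$ maximize $\Psi_\tau(q)=\eta U(q)+\tau\sum\ln q(s,a)$ over $\mathcal Q$. It exists and has positive entries, because $\mathcal Q$ is compact and contains a positive point. Define
$$G_\tau(\theta)=\Psi_\tau(q_\tau)+\tau n\ln C_\mu-\eta J(\theta)-\tau R(\theta).$$
Thus $-\nabla G_\tau=\eta\nabla J+\tau\nabla R$ is the mean gradient step of Algorithm 1.

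**Lemma 2 (A Field for Softmax Policies; Formal).** *For every $\tau>0$:*

*(a) $G_\tau\ge0$ and $G_\tau(0)\le2\eta\ell+\tau M$.*

*(b) Both $\eta(J^*-J)$ and $G_{\tau/4}$ are at most $2G_\tau+2\tau M$.*

*(c) For every $D\ge1$, $G_\tau$ has a $(D,8HC_\mu D,\tau M)$-improvement field on $\{G_\tau\le\tau D/2\}$.*

*Proof.* Fix $\theta$. Let $w=q_\tau/q_\theta$ entrywise, and put
$$W=\sum w,\qquad\Xi=\eta\big(U(q_\tau)-U(q_\theta)\big),\qquad\Phi_\tau=\Psi_\tau(q_\tau)-\Psi_\tau(q_\theta)=\Xi+\tau\sum\ln w .$$
Since $q_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$, we have $G_\tau=\Phi_\tau+\tau|\mathcal A|\sum_s\ln(C_\mu d_\theta(s))$. Hence
$$0\le\Phi_\tau\le G_\tau\le\Phi_\tau+\tau n\ln C_\mu .\tag{8}$$

(a) Nonnegativity is part of (8). At $\theta=0$, use $\Xi\le2\eta\ell$ and $\sum\ln q_\tau\le-n\ln n\le-n\ln|\mathcal A|=R(0)$.

(b) Concavity of $U$ and the optimality condition at $q_\tau$ give, for all $q\in\mathcal Q$,
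$$\eta\big(U(q_\tau)-U(q)\big)\ge\eta\langle\nabla U(q_\tau),q_\tau-q\rangle\ge\tau\sum(q/q_\tau-1).\tag{9}$$
Taking $q$ optimal in (9) gives $\eta(J^*-U(q_\tau))\le n\tau$. Taking $q=q_\theta$ and using $\ln y\le y/2$ gives
$$\Xi-\Phi_\tau=\tau\sum\ln(1/w)\le\tfrac\tau2\sum1/w\le\tfrac12(\Xi+n\tau).$$
So $\Xi\le2\Phi_\tau+n\tau$, and therefore $\eta(J^*-J)\le2\Phi_\tau+2n\tau$.

Next, $\Psi_{\tau/4}=\frac14\Psi_\tau+\frac34\eta U$ implies
$$\Phi_{\tau/4}\le\tfrac14\Phi_\tau+\tfrac34\eta(J^*-J)\le2\Phi_\tau+2n\tau .$$
Both claims now follow from (8).

(c) Regard $w$ as a direction in parameter space. For an arbitrary real reward $r$, the first identity in (1) says that $\langle r,q_\theta\rangle$ has partial derivatives $q_\theta(s,a)A^{\pi_\theta}(s,a)$. By the second identity, its derivative along $w$ is $\mathbb E_{q_\tau}[A^{\pi_\theta}]=\langle r,q_\tau-q_\theta\rangle$. As $r$ is arbitrary, the derivative of $q_\theta$ along $w$ is $q_\tau-q_\theta$. Concavity of $U$ then gives $\eta\langle\nabla J,w\rangle\ge\Xi$.

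For the barrier, let $d_\tau$ be the state marginal of $q_\tau$. Then
$$\langle\nabla R,w\rangle=W-|\mathcal A|\sum_s\frac{d_\tau(s)}{d_\theta(s)}\ge W-|\mathcal A|C_\mu .$$
Also $\Xi\ge\Phi_\tau-\tau W/2$, because $\ln w\le w/2$. Combining these bounds with (8),
$$\langle-\nabla G_\tau,w\rangle\ge G_\tau-\tau M+\tau W/2 .$$

The vector $w$ can be arbitrarily large, but the surplus $\tau W/2$ lets us normalize it. Define
$$Y(\theta)=\frac{D\,w}{D+W}.$$
Then $\|Y\|\le\|Y\|_1\le D$, and
$$\langle-\nabla G_\tau,Y\rangle\ge\frac{D\,(G_\tau-\tau M)+W\cdot\tau D/2}{D+W}\ge\min\{G_\tau-\tau M,\ \tau D/2\}.$$
On $\{G_\tau\le\tau D/2\}$, the minimum equals $G_\tau-\tau M$.

It remains to bound the Lipschitz constant. By Lemma 3, at every $\theta$,
$$|\partial\ln w(s,a)|\le|\partial\ln\pi_\theta(a|s)|+C_\mu\|\partial q_\theta\|_1\le4HC_\mu .$$
The same bound then holds for $|\partial\ln(D+W)|$. Thus $|\partial Y(s,a)|\le8HC_\mu Y(s,a)$, and $\|\partial Y\|\le8HC_\mu D$. ∎

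### B.2 Putting Everything Together: Proof of Theorem 2

Take $\zeta$ from Lemma 1, let $c_1=\zeta^3$, and let $c_0$ be sufficiently small in terms of $\zeta$. *Epoch $j$* consists of the iterations with $2^j\alpha\le t+\alpha<2^{j+1}\alpha$. For this epoch, set
$$N=2^j\alpha,\qquad\Delta=\zeta^24^{-j},\qquad\tau=\zeta\Delta/M,\qquad D=4M/\zeta,\qquad\varsigma=\eta\sigma .$$
Throughout the epoch, $\tau_t=\tau$ and $1-\beta_t\in[\frac\alpha{2N},\frac\alpha N]$. Note that $N\sqrt\Delta=\zeta\alpha$. We check the hypotheses of Lemma 1 for $G_\tau$.

- *Smoothness.* By Lemma 3, the second and third derivatives of $G_\tau$ have norm at most $O(\eta\ell H^3)+2\tau|\mathcal A|\le O(c_0)+2\zeta^3\le\zeta$. So we may take $L=1$, and (iii) holds.
- *The field.* We have $\tau M=\zeta\Delta$ and $\tau D/2=2\Delta$. Lemma 2(c) supplies the required field, with $\kappa=32HC_\mu M/\zeta\le16HM^2/\zeta$. Conditions (i) and (ii) hold once $\alpha\ge16HM^2/\zeta^6$.
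- *The noise.* With exact gradients, (iv) holds for every $\lambda$. Otherwise, let epoch $k$ contain $T$, and take $\lambda=8^{k-j}\ln(8/\delta)$ for $j\le k$. Since $8^{k-j}N^3\le(T+\alpha)^3$, we get $2\lambda N^3\varsigma^2\le2c_0^2\alpha^2\le\zeta^4\alpha^2$, which is (iv).

We apply Lemma 1 to each epoch in turn, conditionally on the past, running the last epoch to its end. The total failure probability is at most $4\sum_{i\ge0}(\delta/8)^{8^i}\le\delta$, and it is zero with exact gradients.

It remains to verify the initial condition of each epoch. In epoch $0$ the momentum vanishes, and Lemma 2(a) gives $P_0\le2c_0+\zeta^3\le\zeta^2=\Delta$. If epoch $j$ ends with $P_N\le\Delta/16$, then by Lemma 2(b) the next epoch starts with
$$G_{\tau/4}(\omega)+\|\omega-\theta\|^2\le2P_N+2\zeta\Delta\le\Delta/4 .$$
This is its required initial condition.

Hence $G_\tau(\omega^{(t)})\le2\Delta$ for every $t$ in each epoch. By Lemma 2(b) and $t+\alpha<2N$,
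$$\eta\big(J^*-J(\omega^{(t)})\big)\le5\Delta=\frac{5\zeta^2\alpha^2}{N^2}\le\frac{20\zeta^2\alpha^2}{(t+\alpha)^2}\le\frac{\alpha^2}{(t+\alpha)^2}.$$
This is (2). The last claim follows by substituting the largest admissible $\eta$. ∎

## C. Beyond Softmax Parameterization

*Proof of Theorem 3.* Let $c_2=\zeta$, $\Lambda=\ln(8/\delta)$ and $k=\lceil\log_4(\Gamma/\epsilon)\rceil$. Set $\alpha=\kappa/\zeta$ and $Z=D\sqrt\alpha/\zeta$, and choose
$$N_0=\left\lceil\max\left\{\alpha,\ Z\sqrt{\frac{L_1+L_2Z/\alpha}{\zeta\Gamma}},\ \frac{8^k\Lambda Z^2\sigma^2}{\zeta^2\Gamma^2}\right\}\right\rceil,\qquad\eta=\frac{Z^2}{N_0^2\,\Gamma}.$$
For $j=0,\dots,k-1$, apply Lemma 1 to $G=\eta(J^*-J)$ on the iterations with $N\le t+N_0<2N$, where
$$N=2^jN_0,\qquad\Delta=Z^2/N^2=\eta\Gamma4^{-j},\qquad\varsigma=\eta\sigma,\qquad\lambda=8^{k-1-j}\Lambda .$$
The given field qualifies because $\eta\epsilon\le\Delta\le\eta\Gamma$. Conditions (i) and (ii) hold with equality. The second entry in the maximum gives $\eta L_1\le\zeta$ and $\eta L_2Z\le\zeta\alpha$, which are the Hessian bound and (iii). The third entry gives (iv).

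The first epoch starts with $P_0\le\eta\Gamma$, and each epoch supplies the initial condition of the next. As in Appendix B.2, the total failure probability is at most $\delta$. After $T=(2^k-1)N_0$ iterations, the gap is at most $\Gamma4^{-k}\le\epsilon$. The bound on $T$ follows from $2^k\le2\sqrt{\Gamma/\epsilon}$. ∎

*Proof of Corollary 1.* Take $Y(\theta)=F_\theta^{-1}\mathbb E_{q^*}[\psi_\theta]$, so that $\|Y\|\le B/\nu$. By the bias assumption and (1),
$$\langle\nabla J,Y\rangle=\mathbb E_{q^*}\langle F_\theta^{-1}\nabla J,\psi_\theta\rangle\ge H\,\mathbb E_{q^*}[A^{\pi_\theta}]-H\sqrt{\epsilon_{\rm bias}}=J^*-J-H\sqrt{\epsilon_{\rm bias}} .$$
The map $\theta\mapsto\mathbb E_{q^*}[\psi_\theta]$ is $B^2$-Lipschitz. By Lemma 3, $F_\theta$ is $3HB^3$-Lipschitz. We also have $F_\theta^{-1}-F_{\theta'}^{-1}=F_\theta^{-1}(F_{\theta'}-F_\theta)F_{\theta'}^{-1}$ and $\nu\le B^2$. So the Lipschitz constant of $Y$ on the level set is at most $B^2/\nu+3HB^4/\nu^2\le4HB^4/\nu^2$. Lemma 3 also gives $L_1$ and $L_2$. ∎

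## D. Exponential Burn-In of APG

Here $c$ denotes positive constants depending only on $\alpha$ and $\eta_{\min}$, and $n$ is large.

### D.1 The Construction

Let $\gamma=1/2$. The states are one *hub*, $n$ *feeders*, $n$ *leaves* and an absorbing *sink*. The actions are $1,\dots,n$. Unspecified rewards are zero.

- At a feeder, every action leads to the hub.
- At the hub, action $1$ pays $1/4$ and leads to the sink. Every other action leads to a uniformly random leaf.
- At a leaf, every action leads to the sink, and action $1$ pays $1$.

For part (a), we use only that $\mu$ gives the feeders total mass at least $1/4$ and gives each leaf $i$ mass $\mu_i\le n^{-1/2}$. This holds for uniform $\mu$. It also holds with probability $1-o(1)$ when $\mu$ is drawn uniformly from the simplex.

Let $p_0$ be the probability of action $1$ at the hub, $p_i$ its probability at leaf $i$, and $\bar p=\frac1n\sum_{i\ge1}p_i$. Then
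$$J=w\big[\tfrac12p_0+(1-p_0)\bar p\big]+\sum_{i\ge1}\mu_ip_i,\qquad w=\tfrac12\mu(\text{hub})+\tfrac14\mu(\text{feeders})\in\big[\tfrac1{16},\tfrac12\big].$$
The optimum is $J^*=w+\sum_i\mu_i$, so
$$J^*-J\ge w\big[\tfrac12p_0+(1-p_0)(1-\bar p)\big]>\tfrac1{64}\quad\text{if }p_0>\tfrac12\text{ or }\bar p\le\tfrac12 .\tag{10}$$

By symmetry, actions $2,\dots,n$ keep equal logits at each state. For $i=0,\dots,n$, let $x_i$ be the logit of action $1$ minus this common value. Then $p_i=e^{x_i}/(e^{x_i}+n-1)$. The gradient step at time $t$ adds to $x_i$ a *force* $\phi_i^{(t)}$, evaluated at $\omega^{(t)}$:
$$\phi_0=\frac{\eta_tn}{n-1}\,p_0(1-p_0)\,w\big(\tfrac12-\bar p\big),\qquad\phi_i=\frac{\eta_tn}{n-1}\,p_i(1-p_i)\Big(\mu_i+\frac{w(1-p_0)}n\Big)\quad(i\ge1).$$

The velocity $v_i^{(t)}=x_i(\theta^{(t+1)})-x_i(\theta^{(t)})$ satisfies $v_i^{(0)}=\phi_i^{(0)}$ and $v_i^{(t)}=\beta_{t-1}v_i^{(t-1)}+\phi_i^{(t)}$. Since every $\beta_t$ lies in $[0,1]$, the following holds for any pattern of restarts.

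**(F)** Both $x_i(\theta^{(t)})$ and $x_i(\omega^{(t)})$ are linear combinations of $\phi_i^{(0)},\dots,\phi_i^{(t-1)}$ with coefficients in $[0,2t]$. The coefficients for $\theta^{(t)}$ are nondecreasing in $t$, and those for $\omega^{(t)}$ are at least as large.

### D.2 Proof of Theorem 1(a)

**Step 1: The leaves are slow.** While $x_i\le1$ at leaf $i$, we have $p_i\le e/n$ and $0<\phi_i\le11n^{-3/2}$. By (F) and induction, $x_i\le22t^2n^{-3/2}\le1$ at both iterates for all $t\le n^{2/3}$.

During this period $\bar p\le1/4$, so all forces and velocities are positive. Extrapolation with a positive coefficient then strictly increases $J$: first raise $p_0$, which helps because $\bar p<1/2$, and then raise the other $p_i$. Hence no restart occurs.

For $1\le j\le k\le2j$, the product of $l/(l+\alpha)$ over $j\le l<k$ is at least $(1+\alpha/j)^{-j}\ge e^{-\alpha}$. So, for $2\le2j\le n^{2/3}$,
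$$v_0^{(j)}\ge e^{-\alpha}\sum_{j/2\le l\le j}\phi_0^{(l)},\qquad x_0(\omega^{(2j)})\ge x_0(\theta^{(2j)})\ge e^{-\alpha}j\,v_0^{(j)} .\tag{11}$$

**Step 2: The hub switches late.** Let $t_1$ be the first $t$ with $p_0(\omega^{(t)})\ge1/2$, that is, with $x_0(\omega^{(t)})\ge\ln(n-1)$.

While $x_0\le1$, we have $\phi_0\le2/n$. By (F), $x_0(\omega^{(t)})\le4t^2/n\le1$ for $t\le\sqrt n/2$. Hence $t_1>\sqrt n/2$.

Before time $\min\{t_1,n^{2/3}\}$, we have $1/n\le p_0<1/2$, so $\phi_0\ge c/n$. In this range, (11) gives $x_0(\omega^{(2j)})\ge cj^2/n$. It follows that $t_1=O(\sqrt{n\ln n})$. In particular, $2t_1\le n^{2/3}$.

**Step 3: The hub overshoots.** Let $j=t_1-1$. We claim that $v_0^{(j)}\ge c$. This is clear if $v_0^{(j)}\ge1/2$. Otherwise,
$$x_0(\omega^{(j+1)})-x_0(\omega^{(j)})=\phi_0^{(j)}+\beta_jv_0^{(j)}\le2v_0^{(j)}\le1 .$$
Then $p_0(\omega^{(j)})\in[\frac1{1+e},\frac12]$, so $v_0^{(j)}\ge\phi_0^{(j)}\ge c$. By (11),
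$$X:=x_0(\theta^{(2j)})\ge c\sqrt n .$$

**Step 4: The hub stays trapped.** The forces before time $2j$ are positive. By (F), they contribute at least $X$ to $x_0$ at both iterates at every time $t\ge2j$, whatever restarts occur later. Every force satisfies $|\phi_0|\le1-p_0\le ne^{-x_0}$. By (F) and induction,
$$x_0\ge X-2t^2ne^{-X/2}\ge X/2\ge\ln n\qquad\text{for }2j\le t\le e^{X/8}.$$
Thus $p_0>1/2$ in this range, while $\bar p\le1/4$ for $t\le2j$. Now (10) proves part (a). ∎

**Unique optimal actions.** Fix $\mu$, the step sizes and a deterministic optimal policy $a^*$. For small $\chi>0$, replace $r$ by $(1-\chi)r+\chi\mathbf 1\{a=a^*(s)\}$. This makes every optimal action unique. The nontrivial restart tests in Step 1 were passed strictly, and Step 4 holds for each of the finitely many later restart patterns. Since (10) is strict, part (a) persists by continuity for sufficiently small $\chi$.

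### D.3 Proof of Theorem 1(b)

Let $\beta_t=0$, let $\mu$ be uniform, and put $\epsilon_0=1/256$. At each leaf, $x_i$ increases, by at least $c/n^2$ per step while $p_i\le1-\epsilon_0$. Hence every leaf has $p_i\ge1-\epsilon_0$ from some time $T_1=O(n^2\ln n)$ onward.

Since $\phi_0\le\min\{1,ne^{-x_0}\}$, the quantity $e^{x_0}$ grows by at most $2n$ per step. At time $T_1$ we therefore have $x_0=O(\ln n)$ and $1-p_0\ge c/T_1$.

From then on $x_0$ decreases, by at least $c/T_1$ per step while $p_0\ge\epsilon_0$. So $p_0\le\epsilon_0$ after $O(T_1\ln n)$ further steps. The gap is then at most $\frac32w\epsilon_0+\epsilon_0\le1/128$. ∎
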